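# When Stochasticity Is the Hard Part: Reduction and Complexity in Instructional Sequencing with Per-Concept Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

If a failed attempt changes the learner, is it still optimal to fix an order and teach each concept to mastery? Han et al. proved this collapse to a deterministic problem for expected cost and failures that leave no trace. We determine how far it extends when mastery is permanent, each concept has its own Markov state that only attempts on it can change, and the objective is expected cost or exponential utility.

Each concept has a *defect*, which depends on its dynamics alone. The best fixed order loses at most the sum of the defects against adaptive policies, and each defect is attained exactly when the other concepts are suitable memoryless ones. Zero-defect dynamics therefore form the largest class that contains the memoryless dynamics and always collapses. Under monotone transfer, this class includes mastery by consecutive correct answers and, for expected cost, logistic practice curves.

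Outside this class, one bit of memory per concept makes it PSPACE-complete to decide whether adaptivity helps, even given an optimal fixed order. The memoryless problem is NP-complete for a fixed logistic oracle on transfer graphs one arc away from acyclic. Unless P = NP, this answers an open question of Han et al. negatively. Both hardness results hold for expected cost with no prerequisites, unit costs, binary monotone transfer, and success probabilities at least $1/2$.

## 1 Introduction

When does a tutor gain by leaving a concept half learned and returning to it later? Han, Chen, Jiang, Shi, and Stevens [1] study instruction over a prerequisite DAG in which an attempt on concept $v$ costs $T_v$ and succeeds with a probability $p(v,s)$ that depends on the mastered set $s$. Their collapse theorem shows that minimizing expected cost is a deterministic ordering problem with costs $T_v/p(v,s)$. They then show that this ordering problem is NP-hard.

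Their reduction removes self-loops, so it needs every failure to leave the learner unchanged. They remark that it generally fails under belief updates, history-dependent costs, multiple outcomes, risk sensitivity, or forgetting. The restriction matters in practice: their own data pipeline declares mastery after three consecutive successes, a rule that requires a counter for each concept.

We find the exact range of the collapse in a model that allows the first four of these features, with memory local to each concept and risk measured by exponential utility. Theorem 1 bounds the loss from collapsing by a sum of single-concept defects and shows that no term can be reduced. It also gives a closed-form test: the defect vanishes if the value of partial progress on a concept never grows as other concepts are mastered. The test is necessary as well when the possible transitions do not depend on the mastered set. Corollary 1 applies it to streak rules, practice curves, Bayesian belief updates, and general effort distributions. The model of [1] is the case in which there is no partial progress.

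We then strengthen the hardness theorem of [1] in two ways, keeping its restrictions on prerequisites, costs, transfer, and probabilities. If each concept remembers whether it has been attempted, optimal planning is PSPACE-complete even when an optimal fixed order is supplied (Theorem 2). Without memory, NP-completeness holds for a logistic oracle at distance one from acyclicity (Theorem 3). Han et al. left open whether nonlinear monotone oracles are fixed-parameter tractable in this distance.

## 2 Related Work

### 2.1 Instructional Sequencing and Knowledge Tracing

The closest work is [1], whose prerequisite model and notation we adopt. Our learner dynamics include versions of Bayesian knowledge tracing [2] and the additive factors model [3], with transfer between concepts added. A recent paper [4] proves hardness for a different curriculum problem, where the difficulty lies in identifying an unknown learner.

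### 2.2 Fixed Orders in Stochastic Scheduling

Glazebrook and Gittins [5] identify precedence-constrained stochastic scheduling problems with optimal nonpreemptive strategies, and Glazebrook [6] evaluates permutations as strategies. We ask the analogous questions when completing one task changes the dynamics of the others.

Analyzing several Markov chains through a separate game for each is an idea from the proofs of index theorems by Weber [7] and by Dumitriu, Tetali, and Winkler [8]. Our accounting is also a form of potential-based shaping [9]. Exponential utility in Markov decision processes goes back to Howard and Matheson [10]. What we add is the state-dependent refund that defines the defect, the matching converse, and the resulting criteria.

### 2.3 Hardness of Ordering and Planning

Using chance moves to simulate universal quantifiers is due to Papadimitriou [11]. Threshold circuits whose output feeds back to their inputs appear in hardness proofs for target set selection [12]. Orderings with nonlinear degree costs on undirected graphs are studied in [13, 14].

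The nearest precedent for Theorem 3 is due to Ordyniak and Szeider [15]. They show that Bayesian network structure learning is NP-hard when deleting one *node* makes the directed super-structure acyclic, with local scores given in the input. Theorem 3 deletes one *arc* and uses the same fixed logistic function at every vertex.

## 3 Model and Exact Reduction

Let $G=(V,E_G)$ be a finite prerequisite DAG, let $s_0$ be an order ideal, and put $R=V\setminus s_0$. A *mastery state* is an order ideal containing $s_0$. A concept is *feasible* if it is unmastered and all its ancestors are mastered. The set $\mathcal F_v$ of mastery states in which $v\in R$ is feasible consists of the ideals between
$$s_v^-=s_0\cup\operatorname{anc}_G(v)\qquad\text{and}\qquad s_v^+=V\setminus(\{v\}\cup\operatorname{desc}_G(v)).$$
A function on $\mathcal F_v$ is *monotone* if it is nondecreasing under inclusion.

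**Definition 1 (Concept dynamics).** Each $v\in R$ has a countable set $X_v$ of observable *local states* and starts in $0\in X_v$. An attempt on $v$ at $(s,x)\in\mathcal F_v\times X_v$ draws a pair
$$(T,x')\in[0,\infty)\times(X_v\cup\{\top\})$$
from a law depending only on $(v,s,x)$. The attempt costs $T$. If $x'=\top$, then $v$ joins $s$ permanently; otherwise its local state becomes $x'$. Other local states do not change.

The dynamics are *memoryless* if $X_v=\{0\}$, the cost is a constant $T_v>0$, and the success probability is some $p(v,s)\in(0,1]$. These are the dynamics of [1].

**Definition 2 (Objective and collapsed problem).** Fix $\theta\in\mathbb R$ and define the certainty equivalent
$$\rho(Y)=\mathbb E Y\quad(\theta=0),\qquad \rho(Y)=\theta^{-1}\log\mathbb E e^{\theta Y}\quad(\theta\ne0).$$
Let $K$ be the total cost. The value $J^*$ is the infimum of $\rho(K)$ over all randomized, history-dependent policies that reach $V$ almost surely.

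Let $\mu_v(s,x)$ be the certainty equivalent of the cost of attempting $v$ from $x$ until mastery, with $s$ held fixed. *Throughout, we assume that these runs end almost surely and that $\mu_v$ is bounded.* Define
$$c(v,s)=\mu_v(s,0),\qquad C(\sigma)=\sum_{v\in R}c(v,s_\sigma(v)),\qquad C^*=\min_\sigma C(\sigma).$$
Here $\sigma$ ranges over prerequisite-valid orderings of $R$, and $s_\sigma(v)$ is the state just before $v$.

To *follow* $\sigma$ is to teach its concepts in order, each without interruption. This policy has value $C(\sigma)$, because $\rho$ is additive on independent variables.

**Definition 3 (Credit and defect).** The *credit* of a local state is the cost it saves:
$$d_v(s,x)=c(v,s)-\mu_v(s,x).$$
In the *solo problem* for $v$, a controller starts at $(s,x)$ and attempts only $v$, finishing almost surely. Before each attempt it may replace the mastery state by any superset in $\mathcal F_v$, free of charge. If it spends $K_v$ and masters $v$ at state $S$, it is refunded $c(v,S)$. Put
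$$W_v(s,x)=\inf\rho\bigl(K_v-c(v,S)\bigr),\qquad \Gamma_v=-W_v(s_v^-,0).$$
We call $\Gamma_v$ the *defect* of $v$.

From $(s_v^-,0)$, never changing the mastery state has value zero, so $\Gamma_v\ge0$. A pair $(s,x)$ is *reachable* if some solo strategy visits it from $(s_v^-,0)$ with positive probability. It is *directly reachable* if it is visited with positive probability from $(s,0)$ with $s$ fixed.

**Theorem 1 (Exact range of the collapse).** In the model of Definitions 1–2, the following hold.

1. Every instance satisfies
$$0\le C^*-J^*\le\sum_{v\in R}\Gamma_v.$$
If all defects vanish, following any optimal ordering is an optimal policy, and every optimal policy almost surely masters the concepts in an optimal ordering.

2. Fix $G$, $s_0$, $\theta$, a concept $v$, and its dynamics. There are memoryless dynamics for the other concepts such that $C^*-J^*=\Gamma_v$. Their success probabilities can be taken monotone if $c(v,\cdot)$ is nonincreasing.

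3. Consider the condition
$$d_v(s',x)\le d_v(s,x)\qquad\text{for all }s'\in\mathcal F_v\text{ with }s'\supseteq s.\tag{D}$$
If (D) holds at every reachable pair, then $\Gamma_v=0$. If $\Gamma_v=0$, then (D) holds at every directly reachable pair. The two sets of pairs coincide when the possible successors of each local state do not depend on $s$.

*Proof sketch.* Summing the solo values of the unmastered concepts gives a potential that proves part 1. For part 2, we choose the other costs so that all orderings tie; those costs then pay exactly the solo refund. Part 3 uses the credit as a potential. Appendix A gives the complete proof.

Consequently, a class of dynamics containing the memoryless ones has $J^*=C^*$ on all its instances **if and only if** every member has defect zero.

**Corollary 1 (Learner models that collapse).** In (a)–(d), attempts have a constant positive cost. Parts (a) and (b) allow every $\theta$ for which $\mu_v$ is bounded. Parts (c)–(e) take $\theta=0$.

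(a) *Memoryless dynamics* have defect zero.

(b) *Streaks.* Suppose each answer is correct with probability $p(v,s)>0$, and mastery requires $r\ge2$ consecutive correct answers on $v$. Then $\Gamma_v=0$ if and only if $p(v,\cdot)$ is monotone.

(c) *Practice.* Suppose the success probability after $j$ failures is $\phi(a(s)+\gamma_j)$. If $a$ is monotone, $(\gamma_j)$ is nondecreasing, and $\phi:\mathbb R\to(0,1]$ is nondecreasing and log-concave, then $\Gamma_v=0$. This covers the logistic and probit links.

(d) *Belief updates.* Suppose $v$ has a private hidden bit, which is "learned" with prior probability $b_0$. An attempt succeeds with probability $q_1$ if it is learned and $q_0$ otherwise, where $0<q_0<q_1<1$. After a failure, an unlearned bit becomes learned with probability $\lambda(s)$, where $\lambda$ is monotone and nonconstant. Then $\Gamma_v=0$ if and only if the belief after one failure and its learning step at $s_v^-$ is at least $b_0$.

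(e) *General effort.* Suppose the number $N$ of attempts needed has a law independent of $s$, and each attempt costs $T(v,s)>0$, nonincreasing and nonconstant in $s$. Then $\Gamma_v=0$ if and only if $\mathbb E[N-j\mid N>j]\le\mathbb E N$ whenever $\mathbb P(N>j)>0$. This is the "new better than used in expectation" property [16].

Appendix B proves the corollary. Part (a) with $\theta=0$ recovers the collapse of [1]. Different concepts may use different models, and whenever all defects vanish, a shortest path on the ideal lattice with costs $c(v,s)$ solves the adaptive problem exactly.

**Remark.** The collapse can fail by an exponential factor. Take $\theta=0$ and $n$ concepts with unit costs and no prerequisites. First attempts succeed with probability $1/2$. Later attempts succeed with probability $2^{-n}$ if $s=\varnothing$, and surely otherwise. Every fixed order costs at least $2^{n-1}$. Trying each concept once before repeating any costs at most $2n+1$ in expectation.

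## 4 Computational Complexity with and without Collapse

In this section $\theta=0$, $s_0=\varnothing$, there are no prerequisites, and every attempt costs one. Transfer is given by an unweighted digraph $H$ on $V$, and $j(v,s)$ counts the in-neighbors of $v$ in $s$. Let $k$ be the least number of arcs whose deletion makes $H$ acyclic. For these instances, $k$ is the distance to residual acyclicity of [1].

**One bit of memory.** A *one-bit instance* gives each concept two nondecreasing tables $\phi_v^0\le\phi_v^1$ of rationals in $[1/2,1]$, written in binary. The first attempt on $v$ succeeds with probability $\phi_v^0(j(v,s))$, and later attempts with probability $\phi_v^1(j(v,s))$. Thus neither practice nor transfer ever hurts.

**Theorem 2 (Hardness of adaptivity).** For one-bit instances, deciding whether $J^*<C^*$ is PSPACE-complete. So is deciding whether $J^*$ is at most a given rational. Both problems remain PSPACE-hard when $k=1$ and an ordering attaining $C^*$ is supplied.

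*Proof sketch.* Concepts represent the literals of a quantified Boolean formula. Each universal variable has a concept that is worth trying once early and postponing if it fails. A bypass fixes the value of $C^*$, and an adaptive policy beats the bypass exactly when the formula is true. Appendix C gives the complete proof.

So the characterization of classes in Theorem 1 has no polynomial-time counterpart for individual instances unless P = PSPACE.

**One arc from acyclicity.** Han et al. prove NP-hardness on tournaments, where $k$ is unbounded, and fixed-parameter tractability in $k$ for uniform affine costs [1, Theorems 3 and 4]. A logistic oracle behaves differently.

**Theorem 3 (Hardness at distance one).** For memoryless dynamics with
$$p(v,s)=\frac1{1+2^{-j(v,s)}},$$
deciding whether $C^*$ is at most a given rational is NP-complete, even when $k=1$. Unless P = NP, sequencing with nonlinear monotone pairwise oracles is therefore neither FPT nor XP in $k$.

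*Proof sketch.* We reduce from Independent Set. A chain of concepts forces a family of tests to precede one key concept. The vertices taught before the key form a set $I$, and the cost is an increasing affine function of $e(I)-|I|$, where $e(I)$ counts the edges inside $I$. Appendix D gives the complete proof.

In both theorems $k=0$ is easy. A topological ordering of $H$ gives every attempt on every concept its largest possible success probability, and is therefore optimal.

## 5 Conclusion

With per-concept memory and linear or exponential utility, the defect measures exactly how much one concept can cost a planner who commits to an order. Several standard learner models have defect zero. Without that property, one bit of memory per concept suffices for PSPACE-completeness.

Our model excludes forgetting and hidden traits shared between concepts. Our results are theoretical, and whether fitted learner models have small defects is an empirical question that we have not tested.

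## Supplementary Material

## A Proof of Theorem 1: Exact Range of the Collapse

### A.1 Setup and Conventions

All variables to which we apply $\rho$ are bounded below. The functional $\rho$ is monotone, and strictly so where it is finite. Its conditional version satisfies
$$\rho(Y)=\rho\bigl(\rho(Y\mid\mathcal G)\bigr),\qquad \rho(Y+Z\mid\mathcal G)=Z+\rho(Y\mid\mathcal G)$$
for $\mathcal G$-measurable $Z$. Let $K_t$ be the cost of the first $t$ steps. Let $\mathcal G_t$ contain their history and the next decision. Processes are held constant after termination.

**Lemma 1 (Passage to the limit).** Let $M_t$ be adapted to a run that ends almost surely, with $M_0$ constant and $|M_t-K_t|$ uniformly bounded. If $\rho(M_{t+1}\mid\mathcal G_t)\ge M_t$ for all $t$, then $\rho(M_\infty)\ge M_0$.

*Proof.* Conditioning gives $\rho(M_t)\ge M_0$ for every $t$. If $\theta<0$, the variables $e^{\theta M_t}$ are uniformly bounded, so we may pass to the limit. If $\theta\ge0$ and $\rho(K_\infty)=\infty$, then $\rho(M_\infty)=\infty$. Otherwise use dominated convergence, with a constant multiple of $1+K_\infty$ for $\theta=0$ and of $e^{\theta K_\infty}$ for $\theta>0$. ∎

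**Lemma 2 (Solo values).** Put $W_v(s,\top)=-c(v,s)$. The function $W_v$ is bounded. For $x\in X_v$ and $s\subseteq s'$ in $\mathcal F_v$,
$$W_v(s,x)\le W_v(s',x),\qquad W_v(s,x)\le\rho\bigl(T+W_v(s,x')\bigr),$$
where $(T,x')$ is the result of an attempt at $(s,x)$.

*Proof.* Costs and refunds are nonnegative, so $-\max_s c(v,s)\le W_v\le\sup\mu_v$. The first inequality holds because the controller may move to $s'$ at once. For the second, attempt once, continue with a $\delta$-optimal strategy from $(s,x')$ if $x'\ne\top$, and let $\delta\downarrow0$. ∎

### A.2 The Defect Bound

Following an optimal ordering shows $J^*\le C^*$. Now fix any policy. Let $\sigma$ be the random order in which it masters the concepts, and let $s_t$ and $x_v^t$ be the states after $t$ attempts. For $v\notin s_t$, the ideal $s_t\cup s_v^-$ lies in $\mathcal F_v$. Define
$$M_t=K_t-\sum_{v\in s_t\setminus s_0}c(v,s_\sigma(v))+\sum_{v\notin s_t}W_v(s_t\cup s_v^-,x_v^t).$$
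Then $M_0=-\sum_v\Gamma_v$ and $M_\infty=K-C(\sigma)$.

Suppose the next attempt is on $v$, so that $s_v^-\subseteq s_t$, and has result $(T,x')$. The term of $v$ becomes $W_v(s_t,x')$, also when $x'=\top$. Every other unmastered concept keeps its local state while the mastery state can only grow, so its term does not decrease by Lemma 2. Hence
$$M_{t+1}-M_t\ge T+W_v(s_t,x')-W_v(s_t,x_v^t).$$
Lemma 2 now gives $\rho(M_{t+1}\mid\mathcal G_t)\ge M_t$. Since $C(\sigma)\ge C^*$, Lemma 1 yields
$$\rho(K)-C^*\ \ge\ \rho\bigl(K-C(\sigma)\bigr)\ \ge\ -\sum_v\Gamma_v.\tag{1}$$
This proves the bound. If all defects vanish and the policy is optimal, equality holds throughout (1). Strict monotonicity then forces $C(\sigma)=C^*$ almost surely. This proves part 1.

Zero defect persists when $s_0$ is enlarged, by the first inequality of Lemma 2. So if all defects vanish, the conclusion holds from every mastery state with all local states initial. In such a state, a concept whose first attempt can succeed is an optimal first action exactly when it begins an optimal ordering. This recovers the action correspondence of [1].

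### A.3 The Credit Test

Put $\mu_v(s,\top)=0$, so that $d_v(s,\top)=c(v,s)$. Conditioning on the first attempt gives
$$\mu_v(s,x)=\rho\bigl(T+\mu_v(s,x')\bigr).\tag{2}$$

Suppose (D) holds at every reachable pair. In a solo run from $(s_v^-,0)$, count attempts and enlargements as separate steps, and set $M_t=K_t-d_v(s_t,x_t)$. An attempt satisfies $\rho(M_{t+1}\mid\mathcal G_t)=M_t$ by (2). An enlargement does not decrease $M_t$, by (D). Since $M_0=0$, Lemma 1 gives $\rho(K_v-c(v,S))\ge0$. Thus $\Gamma_v=0$.

Conversely, suppose $(s,x)$ is directly reachable and $d_v(s',x)>d_v(s,x)$ for some $s'\supseteq s$. The strategy that moves to $s$ and stays there has value zero. Modify it to move to $s'$ on the first visit to $x$ and then stay there. On this event of positive probability, the conditional value of the remaining cost minus the refund falls from $-d_v(s,x)$ to $-d_v(s',x)$. Nothing else changes. The modified strategy has negative value, so $\Gamma_v>0$.

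Finally, if the possible successors do not depend on $s$, any possible sequence of local states is also possible with $s$ fixed. This proves part 3.

### A.4 Attaining the Defect

For a mastery state $s$ containing $v$, write $s^\flat=s\cap s_v^+\in\mathcal F_v$. Let $\Delta=\max_s c(v,s)-\min_s c(v,s)$ and $L=2\Delta+1$. For $u\in R\setminus\{v\}$ and $s\in\mathcal F_u$, prescribe
$$c(u,s)=L\,|V\setminus(s\cup\{v\})|+
\begin{cases}
c\bigl(v,(s\cup\{u\})^\flat\bigr)-c(v,s^\flat),&v\in s,\\
0,&v\notin s.
\end{cases}$$
Each value is at least $L-\Delta\ge1$. It is realized by memoryless dynamics with unit cost and
$$p(u,s)=\frac1{c(u,s)}\quad(\theta=0),\qquad p(u,s)=\frac{1-e^{-\theta}}{1-e^{-\theta c(u,s)}}\quad(\theta\ne0).$$
Indeed, these probabilities lie in $(0,1]$. For $\theta\ne0$ they satisfy $(1-p)e^\theta<1$, and the geometric number $N$ of attempts has
$$\mathbb E e^{\theta N}=\frac{pe^\theta}{1-(1-p)e^\theta}=e^{\theta c(u,s)}.$$

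Enlarging $s$ by a set that contains a concept other than $v$ lowers $c(u,s)$, since $L>2\Delta$. Adding only $v$ changes it by $c(v,s\cup\{u\})-c(v,s)$. As $p$ decreases with $c$, the probabilities are monotone whenever $c(v,\cdot)$ is nonincreasing.

If an ordering masters $v$ at state $S$, the corrections telescope from $(S\cup\{v\})^\flat=S$ to $V^\flat=s_v^+$. Thus
$$\sum_{u\ne v}c(u,s_\sigma(u))=L\binom{|R|}{2}+c(v,s_v^+)-c(v,S).$$
All orderings therefore have the same cost, and this sum equals $C^*-c(v,S)$.

Given a solo strategy, construct a policy as follows. First master $s_v^-\setminus s_0$. Attempt $v$ whenever the strategy does. Carry out each enlargement by teaching the new concepts without interruption, in a fixed topological order. After $v$, finish the remaining concepts in the same way.

Conditional on the solo trajectory, the costs of the other concepts are independent, with certainty equivalents $c(u,s_\sigma(u))$. Hence
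$$\rho(K)=C^*+\rho\bigl(K_v-c(v,S)\bigr).$$
Taking the infimum gives $J^*\le C^*-\Gamma_v$. Memoryless concepts have zero credit, hence zero defect by part 3, so part 1 gives the reverse inequality. This proves part 2. ∎

## B Proof of Corollary 1: Learner Models That Collapse

Each case is an application of part 3 of Theorem 1.

**(a) Memoryless dynamics.** The only local state is $0$, whose credit is zero.

**(b) Streaks.** The local state is the current streak $i<r$. Let $\tau_i$ be the number of attempts needed to reach streak $i$ from $0$ with $s$ fixed. Every run from $0$ to mastery passes through $i$. The strong Markov property and additivity of $\rho$ give
$$d_v(s,i)=\rho(T_v\tau_i).$$
Coupling the answers through common uniform variables shows that $\tau_i$ is stochastically nonincreasing in $p(v,s)$. So monotonicity of $p$ implies (D). Conversely, every $(s,1)$ is directly reachable, and $\tau_1$ is geometric, so $d_v(s,1)$ is strictly decreasing in $p(v,s)$. Thus (D) at these pairs forces $p$ to be monotone.

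**(c) Practice.** Scale the cost to one. Write $p_j=\phi(a(s)+\gamma_j)$, $\mu_j=\mu_v(s,j)$, and $r_j=p_j/p_{j+1}\in(0,1]$. Both $p_j$ and $r_j$ are monotone in $s$, the latter by concavity of $\log\phi$. Since $p_j$ is nondecreasing in $j$, the number $Y_j=p_j\mu_j$ lies in $[0,1]$. The recurrence $\mu_j=1+(1-p_j)\mu_{j+1}$ gives
$$Y_j=p_j+(1-p_j)r_jY_{j+1},\qquad \mu_j-\mu_{j+1}=1-r_jY_{j+1}.$$

The map $(p,r,Y)\mapsto p+(1-p)rY$ sends $[0,1]^3$ into $[0,1]$ and is nondecreasing in each argument. Start the first recurrence with the value zero at an index $N>j$ and run it backward. The result at index $j$ is monotone in $s$ and differs from $Y_j$ by at most $(1-p_0)^{N-j}$. Letting $N\to\infty$ shows that $Y_j$ is monotone. Therefore
$$d_v(s,j)=\sum_{i<j}(1-r_iY_{i+1})$$
is nonincreasing in $s$.

**(d) Belief updates.** Scale the cost to one. The local state is the belief $b$, initially $b_0$. A failure at $s$ changes it to
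$$f_s(b)=\beta+(1-\beta)\lambda(s),\qquad \beta=\frac{b(1-q_1)}{b(1-q_1)+(1-b)(1-q_0)}.$$
This is nondecreasing in $b$ and $s$, and only countably many beliefs arise.

A learned concept needs $1/q_1$ attempts on average. Write $1/q_1+y(s)$ for the mean of an unlearned one. Conditioning on the first attempt gives
$$y(s)=\frac{1-q_0/q_1}{q_0+(1-q_0)\lambda(s)},\qquad\text{so}\qquad d_v(s,b)=(b-b_0)\,y(s).$$
The function $y$ is nonincreasing, and $y(s_v^+)<y(s_v^-)$.

Let $b_1=f_{s_v^-}(b_0)$. If $b_1\ge b_0$, then by induction every reachable belief is at least $b_0$, and (D) holds at every reachable pair. If $b_1<b_0$, then (D) fails at the directly reachable pair $(s_v^-,b_1)$.

**(e) General effort.** The local state is the number $j$ of failures. Every pair with $\mathbb P(N>j)>0$ is directly reachable, and
$$d_v(s,j)=T(v,s)\bigl(\mathbb E N-\mathbb E[N-j\mid N>j]\bigr).$$
This is nonincreasing in $s$ exactly when the second factor is nonnegative. ∎

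## C Proof of Theorem 2: Hardness of Adaptivity

### C.1 Membership

A one-bit instance is a finite stochastic shortest-path problem in which every policy terminates almost surely, so its values satisfy the Bellman equation [17]. Let $F$ be the set of unmastered concepts that have already failed. After self-loops are eliminated as in [1], $J(s,F)$ is the minimum over $v\notin s$ of
$$\begin{cases}
1/p+J(s\cup\{v\},F\setminus\{v\}),&v\in F,\\
1+pJ(s\cup\{v\},F)+(1-p)J(s,F\cup\{v\}),&v\notin F,
\end{cases}$$
where $p$ is the applicable table entry and $J(V,\varnothing)=0$.

Each call increases $2|s|+|F|$, so the recursion has depth at most $2|V|$. Values are at most $2|V|$. Their denominators divide $D^{2|V|}$, where $D$ is the product of all numerators and denominators in the tables. Depth-first evaluation thus computes $J^*$ in polynomial space. Enumerating orderings does the same for $C^*$.

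### C.2 Construction

Deciding the truth of $Q_1\xi_1\cdots Q_n\xi_n\,\psi$, with $\psi$ in conjunctive normal form, is PSPACE-complete [18]. We may assume that the clauses are nonempty and that the set $U$ of universal indices is nonempty. Put
$$\varepsilon=\frac1{24(n+1)},\qquad \bar h=n-\tfrac34|U|,\qquad \kappa=\frac1{24}+\varepsilon(\bar h+4^{-n}).$$
Then
$$(n+1)\varepsilon=\tfrac1{24}<\kappa\le\tfrac1{24}+n\varepsilon<\tfrac1{12}.\tag{3}$$

The concepts are $z$, $g$, $o_0,\dots,o_n$, one concept per clause, and two *literals of level $i$* for each variable: $a_i$ for $\xi_i$ and $\bar a_i$ for $\neg\xi_i$. The concepts $a_i$ with $i\in U$ are *coins*. All others are *ordinary* and have $\phi^0=\phi^1=1/(1+e)$, where the *surcharge* $e$ is given below. "Missing" means unmastered, and $e=0$ in all unlisted cases.

| Concept | In-neighbors | Surcharge |
|---|---|---|
| $o_0$ | $z$ | $1/24$ if $z$ is missing |
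| ordinary literal of level $i$ | $z,\ o_{i-1}$ | $\varepsilon$ if exactly one is missing, $1$ if both are |
| $o_i$ for $i\ge1$ | $a_i,\ \bar a_i$ | $1$ if both are missing |
| clause | its literals | $1$ if all are missing |
| $g$ | $o_n$ and all clauses | $1$ if any is missing |
| $z$ | $g$ | $\kappa$ if $g$ is missing |

Coin $a_i$ has in-neighbors $z$ and $o_{i-1}$. When zero, one, or two of them are missing, its pair $(\phi^0,\phi^1)$ is respectively
$$(3/4,\,1),\qquad(3/4,\,3/4),\qquad(1/2,\,3/4).$$
This is a one-bit instance of polynomial size. Its transfer graph has a cycle, and deleting the arc $(g,z)$ makes it acyclic.

### C.3 Charges and Fouls

Let $Z$ be the sum of the following charges in a run:

- the surcharge of each ordinary concept at the state where it is mastered;
- $1/4$ for each coin first attempted with both in-neighbors missing;
- $1/3$ for each coin mastered by a repeat attempt with an in-neighbor missing.

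**Lemma 3 (Cost identity).** Every policy satisfies $\mathbb E K=B+\mathbb E Z$, where $B=|V|+|U|/4$.

*Proof.* An attempt with success probability $p$ costs $1$, which is the conditional expectation of $\mathbf 1[\text{success}]/p$. Summing over attempts, an ordinary concept has expected cost one plus its expected surcharge at mastery.

Apply the same identity to the repeat attempts on a coin. Its expected cost is one, plus the probability that its first attempt fails, plus its expected charge of the third kind. That failure probability is $1/4$ plus its expected charge of the second kind. ∎

Call a single charge of at least $\kappa$ a *foul*. By (3), the only positive charges that are not fouls are $\varepsilon$ and $1/24$. Reading the construction backward from $z$ shows that a run with no foul up to and including the mastery of $z$ has three properties.

- **(P1)** The concepts $o_0,\dots,o_n,g,z$ are mastered in this order. A literal of level $i$ is mastered between $o_{i-1}$ and $o_i$.
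- **(P2)** Coin $a_i$ is not attempted before $o_{i-1}$ is mastered. If its first attempt fails, it is not mastered before $z$.
- **(P3)** Every clause contains a literal mastered before $z$.

### C.4 The Collapsed Optimum

Take $z$ first and continue in a topological ordering of $H-(g,z)$. Following this ordering gives $Z=\kappa$.

Now follow any fixed ordering. If an ordinary concept incurs a foul, it does so on every run, so $\mathbb E Z\ge\kappa$. If a coin precedes $z$, it is charged $1/3$ with probability at least $1/4$, so $\mathbb E Z\ge1/12>\kappa$. Otherwise (P1) shows that $o_0$ and an ordinary literal of each level precede $z$, giving $Z\ge1/24+n\varepsilon\ge\kappa$.

Hence $C^*=B+\kappa$, and the reduction can output an optimal ordering.

### C.5 True Formulas

Fix a winning existential strategy. Master $o_0$ and process the levels in order. At an existential level, master the literal that the strategy chooses. At a universal level, attempt the coin once and master $\bar a_i$ if it fails. In either case, master $o_i$ next.

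The mastered literals satisfy $\psi$. So the clauses, $g$, $z$, and the remaining literals can then be mastered, in this order, without charge. The expected number of ordinary literals before $z$ is $\bar h$. Thus
$$J^*\le B+\tfrac1{24}+\varepsilon\bar h=C^*-\varepsilon4^{-n}.$$

### C.6 False Formulas

Fix any policy. Draw independent bits $\omega_i$, for $i\in U$, with $\mathbb P(\omega_i=1)=3/4$. If the first attempt on coin $a_i$ is made with at most one in-neighbor missing, let it succeed exactly when $\omega_i=1$. Let an independent variable $\zeta$ supply all other randomness. For almost every $\zeta$, the run ends for every $\omega$. Fix such a $\zeta$. We show that $\mathbb E_\omega Z\ge\kappa$.

Consider the first step at which a concept is mastered or a coin is attempted. The run through this step does not depend on $\omega$. Unless this step masters $o_0$, it is a foul, and then $Z\ge\kappa$ for all $\omega$. Assume therefore that it masters $o_0$. Put
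$$Z'=Z-\tfrac1{24},\qquad h(\omega)=n-\sum_{i\in U}\omega_i,$$
so that $\mathbb E h=\bar h$.

If the run has a foul, (3) gives $Z'\ge\kappa\ge\varepsilon(h(\omega)+1)$. Otherwise (P1) and (P2) apply. Each of the $h(\omega)$ levels that is existential or has $\omega_i=0$ then has an ordinary literal mastered before $z$, at charge $\varepsilon$. So $Z'\ge\varepsilon h(\omega)$ in all cases.

Call $\omega$ *tight* if $Z'<\varepsilon(h(\omega)+1)$. A tight run has no foul and no additional ordinary literal before $z$. Exactly one literal of each level therefore precedes $z$. These literals define an assignment with $\xi_i=\omega_i$ for $i\in U$, and it satisfies $\psi$ by (P3). By (P1) and (P2), the literal chosen at an existential level $i$ is mastered before any coin of a later level is attempted.

Suppose every $\omega$ were tight. Two vectors that agree on the universal indices below an existential index $i$ give identical runs until a later coin is attempted. They thus give the same value to $\xi_i$. These choices form a winning existential strategy, contradicting the falsity of the formula.

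So some $\omega$ is not tight. It has probability at least $4^{-n}$, whence
$$\mathbb E_\omega Z\ge\tfrac1{24}+\varepsilon(\bar h+4^{-n})=\kappa.$$
Lemma 3 gives $J^*=C^*$. Together with Section C.5, this proves both hardness claims, the second with threshold $C^*-\varepsilon4^{-n}$. ∎

## D Proof of Theorem 3: Hardness at Distance One

The collapsed cost is $c(v,s)=1+2^{-j(v,s)}$, so an ordering can be evaluated in polynomial time and the problem is in NP. Call $2^{-j(v,s)}$ the *excess* of $v$. We reduce from Independent Set, which is NP-complete [19].

### D.1 Construction

Let $(N,E)$ be a graph with at least one edge. Let $a=2^\ell$ be the least power of two that is at least its maximum degree. Create the following concepts.

- A *key* $z$, and a concept for each vertex $u\in N$, with an arc $z\to u$.
- For each edge, an *edge test* with arcs from its two endpoints.
- For each vertex $u$, exactly $r_u=2(a-\deg u)+1$ *vertex tests*, each with an arc from $u$.
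- With all tests listed as $y_1,\dots,y_M$, a *chain* $t_1\to\dots\to t_M\to z$, with arcs $y_i\to t_i$.

Let $L$ be the least integer with $2^L>4(a|N|+M)$. Add $L+1$ *sources*, which have no in-neighbors. Each vertex concept receives arcs from $L-\ell$ of the sources, each edge test from $L$, and each vertex test from all $L+1$.

The construction is polynomial. The graph has a cycle, and deleting $(t_M,z)$ makes it acyclic, so $k=1$.

### D.2 Structure of an Optimal Ordering

Moving the sources to the front raises no cost, so consider an optimal ordering that starts with them. The vertex concepts and tests then have total excess at most $2^{-L}(a|N|+M)<1/4$.

The chain concepts and $z$ have in-degree at most two. If one of them misses an in-neighbor, its cost is at least $1/4$ above its minimum. Placing $t_1,\dots,t_M,z$ last achieves all these minima, so the optimal ordering must achieve them too. In particular, every test precedes $z$.

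### D.3 Cost Identity

Let $I\subseteq N$ be the set of vertices that precede $z$, with indicator vector $x$. Vertices outside $I$ follow every test. The total excess of the vertex concepts and tests is therefore at least $2^{-L}\Phi(I)$, where
$$\Phi(I)=\sum_{u\in N}\frac{a(1+x_u)}2+\sum_{uu'\in E}\Bigl(1-\frac{x_u}2\Bigr)\Bigl(1-\frac{x_{u'}}2\Bigr)+\sum_{u\in N}\frac{r_u}2\Bigl(1-\frac{x_u}2\Bigr).$$
For every $I$, this bound and the minima of Section D.2 are attained together by the ordering
$$\text{sources},\quad I,\quad\text{tests},\quad t_1,\dots,t_M,\quad z,\quad N\setminus I.$$

The linear coefficient of $x_u$ in $\Phi$ is $a/2-(\deg u)/2-r_u/4=-1/4$. Hence
$$\Phi(I)=\Phi(\varnothing)-\tfrac14\bigl(|I|-e(I)\bigr).$$
Deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $|I|-e(I)$. So the maximum of $|I|-e(I)$ is the independence number $\alpha$. If $C_0$ is the cost of the displayed ordering for $I=\varnothing$, then
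$$C^*=C_0-2^{-L-2}\alpha.$$
The graph has an independent set of size $q$ if and only if $C^*\le C_0-2^{-L-2}q$. ∎
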